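# On the accelerated asymptotic rate of randomly relaxed projection and contraction methods for monotone linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Cai, Gu and He proved that the projection and contraction (PC) methods share the $O(1/t)$ rate of the extragradient method, and observed that the 'optimal' step length makes them about twice as fast. We show that, for linear problems, this step length can change the order of the rate. Keep their relaxation factor $1.9$, but draw it uniformly from $(0,2)$ in every tenth iteration. For a monotone linear equation with condition number $\kappa$ and a sufficiently large prediction step size, the expected logarithm of the relative error after $t$ iterations is then at most $-ct/\kappa$ for all sufficiently large $t$. The constant $c>0$ is absolute. After scaling, the two thresholds depend only on $\kappa$; we do not estimate them. On skew-symmetric problems this order is optimal among Krylov methods. In contrast, the worst-case exponent is $O(t/\kappa^{3/2})$ for the extragradient method with arbitrary step sizes, and $O(t/\kappa^2)$ for the PC methods with constant parameters. The almost sure asymptotic rate extends to He's PC method for monotone linear complementarity problems whenever the limit is strictly complementary.

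**Keywords** Variational inequality · Projection and contraction method · Random relaxation · Convergence rate

## 1 Introduction

Let $M\in R^{n\times n}$ be positive semidefinite but not necessarily symmetric, let $F(u)=Mu+q$, and let $\Omega\subset R^n$ be closed and convex. The monotone linear variational inequality asks for a point

$$u^*\in\Omega,\qquad (u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega. \tag{1.1}$$

We assume that its solution set $\Omega^*$ is nonempty. Bilinear games and linear programs lead to skew-symmetric $M$. The condition number $\kappa(M)$ is the ratio of the largest to the smallest nonzero singular value of $M$.

The extragradient (EG) method [11] and the PC methods compute the same predictor,

$$\tilde u^k=P_\Omega[u^k-\beta_kF(u^k)],\qquad e^k=u^k-\tilde u^k. \tag{1.2}$$

The EG method continues with $u^{k+1}=P_\Omega[u^k-\beta_kF(\tilde u^k)]$. The second PC method of Cai, Gu and He [5] uses

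$$u^{k+1}=P_\Omega[u^k-\gamma_k\varrho_k\beta_kF(\tilde u^k)],\qquad \varrho_k=\frac{(e^k)^Td^k}{\|d^k\|^2}, \tag{1.3}$$

where $d^k=e^k-\beta_k(F(u^k)-F(\tilde u^k))$. Here $\varrho_k$ is the 'optimal' step length and $\gamma_k\in(0,2]$ is a relaxation factor. For $\Omega=R^n$ their two PC methods coincide.

The rate proved in [5] has the same order as that of the EG method. The advantage of $\varrho_k$ appears there only in experiments, where $\gamma_k=1.9$ saves about half of the work. The same paper points out that, for skew-symmetric $M$, the PC methods do not need the usual upper bound on $\beta_k$. This leaves open how much the 'optimal' step length is really worth.

We show that it is worth an unbounded factor. The only change needed is the following rule, together with a large $\beta_k$.

**Relaxation rule** Fix $\bar\gamma\in[1.9,2]$ and an integer $p\ge10$. With independent draws, set

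$$\gamma_k\ \text{uniform on }(0,2)\ \text{ if }p\text{ divides }k,\qquad \gamma_k=\bar\gamma\ \text{ otherwise}. \tag{1.4}$$

The rule uses no information about the problem or the iterates. The method stores no earlier vectors, and its distance to every solution is nonincreasing.

To compare methods, take $\Omega=R^n$ and skew-symmetric matrices with singular values in $[1/\kappa,1]$. Say that a method has rate $\rho$ if its worst relative error after $t$ iterations, over all dimensions and starting points, is $e^{-(\rho+o(1))t}$. For a random method we use the expected logarithm of the error. For large $\kappa$, our results are as follows.

| Method | Rate | Theorem |
|---|---|---|
| EG or PC with $\beta_k\le1$ | $O(\kappa^{-2})$ | 6.2 |
| PC with any constant $\beta$ and $\gamma$ | $O(\kappa^{-2})$ | 6.2 |
| EG with arbitrary step sizes | $O(\kappa^{-3/2})$ | 6.1 |
| PC with (1.4) and sufficiently large $\beta$ | at least $c\kappa^{-1}$ | 5.1 |

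The last order is optimal: on this class no Krylov method with two matrix-vector products per iteration has a worst-case convergence factor below $(\kappa-1)/(\kappa+1)$; see [4, 9]. Using He's form of the method [8], we prove the last line for every positive semidefinite $M$. We also obtain an almost sure asymptotic version for complementarity problems whose iterates have a strictly complementary limit. The required size of $\beta$, and the iteration from which the estimate holds, come from a compactness argument and are not explicit.

The order $1/\kappa$ is known for other algorithms. It is attained by momentum [4], by restarted averaging [3], and by Chebyshev step sizes computed from spectral bounds [15]. For quadratic minimization, arcsine-distributed step sizes give the analogous acceleration when spectral bounds are supplied or estimated [2, 10, 12]. For the EG method on bilinear problems, Wu et al. [18] studied power-law step sizes and found the sublinear exponent $2/3$. Theorem 6.1 is a counterpart of that barrier for linear rates. Other analyses of step lengths of the type (1.3) can be found in [16, 19].

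The closest earlier work is that of Raydan and Svaiter [13]. They multiplied every Cauchy step of steepest descent by a uniform factor in $(0,2)$, proved convergence, and reported a large speed-up. Related chaotic behaviour is studied in [7, 17]. To our knowledge, no accelerated rate has been proved for an 'optimal' step length relaxed independently of the problem. Corollary 5.1 gives one for steepest descent under (1.4).

Several ideas in the proof are borrowed. The passage to spectral measures is due to Akaike [1]. Alignment with the largest eigenvector under doubled Cauchy steps appears in [6]. The cancellation in Lemma 4.2 is a local form of the equalization property of the arcsine law [2, 10, 12]. Lemma 3.1 adapts the principle that coexisting species have equal growth rates [14].

Section 2 states the method and its limit for long prediction steps. Section 3 describes that limit as a Markov chain of spectral measures. Section 4 estimates the profit of a random relaxation, and Sect. 5 derives the convergence rates. Section 6 proves the lower bounds, and Sect. 7 concludes.

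Norms are Euclidean and $P_\Omega$ is the projection onto $\Omega$. We write $\log^+y=\max\{\log y,0\}$, and $\mathbb E[X;E]$ for the expectation of $X1_E$.

## 2 Preliminaries

### 2.1 The method and its contraction property

From now on $\Omega=\{u\mid u_i\ge0,\ i\in\mathcal I\}$, where the index set $\mathcal I$ may be empty. Given $u^k\in\Omega$, compute (1.2) and stop if $e^k=0$. Otherwise put

$$g^k=\beta_k\big(F(u^k)+M^Te^k\big).$$

Let $\bar g^k$ be obtained from $g^k$ by setting to zero the entries with $i\in\mathcal I$, $u_i^k=0$ and $g_i^k>0$. The correction, which goes back to [8], is

$$u^{k+1}=P_\Omega[u^k-\gamma_k\varrho_kg^k],\qquad \varrho_k=\frac{\beta_k(e^k)^TF(u^k)}{\|\bar g^k\|^2}. \tag{2.1}$$

If $M^T=-M$, then $g^k=\beta_kF(\tilde u^k)$. If moreover $\Omega=R^n$, then (2.1) is exactly (1.3). The next lemma is standard.

**Lemma 2.1** *For any $\beta_k>0$, $\gamma_k\in(0,2]$ and $u^*\in\Omega^*$,*

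$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma_k(2-\gamma_k)\|e^k\|^4/\|\bar g^k\|^2. \tag{2.2}$$

*Proof* Drop the index $k$ and put $x=u-u^*$. The inequality $(\tilde u-u^*)^TF(u^*)\ge0$ reads $(x-e)^T(F(u)-Mx)\ge0$. Since $x^TMx\ge0$, it gives $x^Tg\ge\beta e^TF(u)$. The deleted entries satisfy $x_ig_i\le0$, so

$$x^T\bar g\ge\beta e^TF(u)\ge\|e\|^2.$$

The last inequality is the projection inequality for (1.2). Replacing $g$ by $\bar g$ does not change the projection in (2.1). Nonexpansiveness of $P_\Omega$ now gives (2.2). □

### 2.2 Long prediction steps

Let $\Omega=R^n$, and let the nonzero singular values of $M$ lie in $[\sigma,\kappa\sigma]$. Positive semidefiniteness implies $\ker M=\ker M^T$. Hence, if $u^*$ is the solution nearest to $u^0$, all errors $x^k=u^k-u^*$ lie in $\mathcal R=(\ker M)^\perp$.

With $A=M^TM$, the iteration (2.1) becomes $x^{k+1}=\mathcal T_{\beta_k,\gamma_k}x^k$, where

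$$\mathcal T_{\beta,\gamma}x=x-\gamma\,\frac{x^TAx}{\|z\|^2}\,z,\qquad z=Ax+\beta^{-1}Mx, \tag{2.3}$$

and $\mathcal T_{\beta,\gamma}0=0$. This formula also defines the method for $\beta=\infty$.

**Lemma 2.2** *For $x,y\in\mathcal R$ and $\gamma\in(0,2]$,*

$$|1-\gamma|\,\|x\|\le\|\mathcal T_{\infty,\gamma}x\|\le\|x\|, \tag{2.4}$$

$$\|\mathcal T_{\beta,\gamma}x-\mathcal T_{\infty,\gamma}y\|\le(1+2\kappa^2)\|x-y\|+\frac{2\|x\|}{\beta\sigma}. \tag{2.5}$$

*Proof* Let $\Pi_z$ be the orthogonal projector onto the span of $z$. Then $\mathcal T_{\infty,\gamma}x=(I-\gamma\Pi_{Ax})x$, which proves (2.4). For nonzero $x,y$,

$$\|\Pi_{Ax}-\Pi_{Ay}\|\le\frac{\|Ax-Ay\|}{\|Ay\|}\le\kappa^2\frac{\|x-y\|}{\|y\|}.$$

Thus $\mathcal T_{\infty,\gamma}$ has Lipschitz constant $1+2\kappa^2$.

In (2.3), positive semidefiniteness gives $\|z\|\ge\|Ax\|$. The distance between $z/\|z\|^2$ and $z'/\|z'\|^2$ equals $\|z-z'\|/(\|z\|\|z'\|)$. Taking $z'=Ax$, we get

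$$\|\mathcal T_{\beta,\gamma}x-\mathcal T_{\infty,\gamma}x\|\le\frac{2\|Mx\|^3}{\beta\|Ax\|^2}\le\frac{2\|x\|}{\beta\sigma},$$

because $\|Mx\|^2\le\|x\|\|Ax\|$ and $\|Ax\|\ge\sigma\|Mx\|$. □

## 3 The spectral distribution of the residual

In this section and the next, $\Omega=R^n$ and $\beta=\infty$. We scale $M$ so that $\kappa\sigma=1$.

### 3.1 A Markov chain of measures

Let $\mathcal P$ be the compact metrizable space of probability measures on $[\kappa^{-2},1]$, with the weak topology. If $x\in\mathcal R\setminus\{0\}$ has coordinates $x_i$ along orthonormal eigenvectors of $A$ with eigenvalues $s_i$, associate with it

$$\mu=\|Mx\|^{-2}\sum_is_ix_i^2\,\delta_{s_i}\in\mathcal P.$$

If $m$ is the mean of $\mu$, then $\mathcal T_{\infty,\gamma}x=(I-\alpha A)x$ with $\alpha=\gamma/m$. One step therefore replaces $\mu$ by

$$\mu'(ds)=\frac{(1-\alpha s)^2\mu(ds)}{\int(1-\alpha s)^2\,d\mu},\qquad\alpha=\gamma/m. \tag{3.1}$$

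By Jensen's inequality, the denominator is at least $(1-\gamma)^2$. So for $\gamma\ne1$, (3.1) is a continuous map on all of $\mathcal P$. Working on this space makes the results independent of the dimension.

A *cycle* consists of one random step followed by $p-1$ steps with factor $\bar\gamma$. Denote its states by $\mu_0,\dots,\mu_p$ and their means by $m_0,\dots,m_p$. Put

$$R(s)=\prod_{j=0}^{p-1}\Big(1-\frac{\gamma_js}{m_j}\Big),\qquad \ell=\frac12\log\int R^2\,d\mu_0. \tag{3.2}$$

The cycle multiplies $\|Mx\|$ by $e^\ell$, and

$$\sum_{j<p}\log|1-\gamma_j|\le\ell\le p\log(2\kappa^2).$$

By dominated convergence, $\bar\ell(\mu)=\mathbb E[\ell\mid\mu_0=\mu]$ is continuous. The states $\mu^{(0)},\mu^{(1)},\dots$ at the beginnings of the cycles form a Feller Markov chain on $\mathcal P$.

We use two standard facts about such a chain. Every limit point of averages of its laws over increasingly long initial time intervals is invariant, even if the initial states vary. Also, the integral of a continuous function is maximized, among invariant laws, by an ergodic one.

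### 3.2 The support of a stationary law

Fix an ergodic invariant law $\pi$, and let $\mathbb E$ refer to the stationary chain. Let $S$ be the support of the averaged measure $\int\mu\,d\pi(\mu)$. Almost surely, all states are supported in $S$. Since (3.1) commutes with dilations of $s$, we may assume that $\max S=1$. We still have $S\subset[\kappa^{-2},1]$. Define

$$r=\mathbb E\,\ell,\qquad U(s)=\mathbb E\log|R(s)|.$$

The random step is described by the continuous function

$$\psi(s)=\frac12\int_0^2\log|1-\gamma s|\,d\gamma=\Big(1-\frac1{2s}\Big)\log|2s-1|-1. \tag{3.3}$$

It satisfies $\psi(s)\le-s$ on $(0,\frac12]$ and $\psi\le-1$ on $[\frac12,1]$. On $[1,\infty)$ it increases from $\psi(1)=-1$.

**Lemma 3.1** *For every $s\in S$ we have $U(s)\ge r$, and every neighbourhood of $s$ has positive $\mu^{(0)}$-measure almost surely. Moreover, $U(1)=r$.*

*Proof* Let $R_i$ and $\ell_i$ belong to the $i$-th cycle, and put $L_N=\sum_{i<N}\ell_i$. Then

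$$\mu^{(N)}(ds)=e^{-2L_N}\prod_{i<N}R_i(s)^2\,\mu^{(0)}(ds). \tag{3.4}$$

Let $J$ be a neighbourhood of $s\in S$. For some $\epsilon>0$, the event $\mu(J)>\epsilon$ has positive $\pi$-probability. By ergodicity, almost surely $\mu^{(N)}(J)>\epsilon$ for infinitely many $N$. By (3.4), $\mu^{(0)}(J)>0$, and for these $N$,

$$L_N+\tfrac12\log\epsilon\le\sum_{i<N}\sup_J\log|R_i|.$$

The summands are bounded above, so the ergodic theorem gives $r\le\mathbb E\sup_J\log|R|$. Shrinking $J$ to $s$ gives $r\le U(s)$ by monotone convergence.

It remains to show $U(1)\le r$. For $s\in[0.9,1]$, put

$$G(\mu,s)=\mathbb E\big[\log|R(s)|\,\big|\,\mu_0=\mu\big]=\psi(s/m_0)+\sum_{j=1}^{p-1}\mathbb E\big[\log(\bar\gamma s/m_j-1)\,\big|\,\mu_0=\mu\big].$$

Since $m_j\in[\kappa^{-2},1]$, this function is bounded, and it is continuous in $s$ uniformly in $\mu$. Given $\epsilon>0$, choose a neighbourhood $J$ of $1$ in $[0.9,1]$ on which $G(\mu,s)\ge G(\mu,1)-\epsilon$. Integrate (3.4) over $J$, apply Jensen's inequality and take conditional expectations. This yields

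$$\mathbb E[L_N\mid\mu^{(0)}]\ge\tfrac12\log\mu^{(0)}(J)+\sum_{i<N}\mathbb E[G(\mu^{(i)},1)\mid\mu^{(0)}]-N\epsilon.$$

Divide by $N$. The $L^1$ ergodic theorem gives $r\ge U(1)-\epsilon$. □

Over-relaxation now forces a gap in $S$, whether or not the matrix has one.

**Lemma 3.2** *$S\subset[\kappa^{-2},\frac1{10}]\cup\{1\}$.*

*Proof* Let $\frac1{10}<s<1$ and $0<m\le1$. For a step with factor $\bar\gamma$,

$$\frac{|1-\bar\gamma s/m|}{|1-\bar\gamma/m|}=\frac{|m-\bar\gamma s|}{\bar\gamma-m}\le\max\Big\{s,\frac{1-\bar\gamma s}{\bar\gamma-1}\Big\}\le\max\{s,0.9\}.$$

For the random step, the properties of $\psi$ show that $\psi(s/m)-\psi(1/m)$ is at most $0$ if $s\ge\frac12$, and at most $1-s<0.9$ otherwise. In the first case $U(s)-U(1)\le9\log\max\{s,0.9\}<0$. In the second case $U(s)-U(1)\le0.9+9\log0.9<0$. By Lemma 3.1, $s\notin S$. □

## 4 The profit of a random relaxation

If $S=\{1\}$, then $r=\psi(1)+(p-1)\log(\bar\gamma-1)\le-1$. Otherwise put

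$$\lambda=\max(S\setminus\{1\})\le\tfrac1{10}.$$

By Lemma 3.1, almost surely each state has an atom $w=\mu(\{1\})\in(0,1)$. This holds inside a cycle too, because (3.1) preserves null sets. Define

$$v=\sqrt{w/(1-w)},\qquad W=v^{-2/3},$$

and write $v_j,W_j$ for the values at $\mu_j$.

The idea is that a random step occasionally almost removes the atom at $1$. The next 'optimal' step is then very long. We first show that the atom recovers quickly, so that further long steps are rare.

**Lemma 4.1** *For $1\le j\le p$,*

$$v_j\ge\min\{\lambda^{1-j}v_1,2\}\qquad\text{and}\qquad v_j\ge0.9^{\,j-1}v_1. \tag{4.1}$$

*Moreover, $\mathbb E[W_1\mid\mu_0]\le\frac{13}4W_0$, the number $Z=\mathbb EW_1$ is at most $2.1$, and*

$$\mathbb E[W_j;v_j<2]\le\lambda^{2(j-1)/3}Z,\qquad1\le j\le p. \tag{4.2}$$

*Proof* For $0<s\le\lambda$ we have $|1-\alpha s|\le\max\{1,\lambda|1-\alpha|\}$. Hence every step satisfies

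$$v'\ge v\min\{|1-\alpha|,1/\lambda\}. \tag{4.3}$$

Since $m\le(v^2+\lambda)/(1+v^2)$, a step with factor $\bar\gamma$ has

$$\alpha-1\ge\frac{0.9v^2+1.8}{v^2+\lambda}\ge0.9.$$

If $v\le2\lambda$, the denominator is at most $1.4\lambda$, so $\alpha-1\ge1/\lambda$. The polynomial $0.9v^3-2v^2+1.8v$ is increasing and exceeds $2\lambda$ at $v=2\lambda$. Thus $v(\alpha-1)\ge2$ if $v\ge2\lambda$. In both cases $v'\ge\min\{v/\lambda,2\}$ and $v'\ge0.9v$. This proves (4.1), and (4.2) follows.

For the random step,

$$\mathbb E\big[|1-\alpha|^{-2/3}\,\big|\,\mu_0\big]=\tfrac32\big(m_0+m_0^{2/3}(2-m_0)^{1/3}\big)\le3.$$

Since $\lambda^{2/3}\le\frac14$, (4.3) gives $\mathbb E[W_1\mid\mu_0]\le\frac{13}4W_0$. By (4.1) and $p\ge10$,

$$\mathbb E[W_p\mid\mu_0]\le2^{-2/3}+\theta W_0,\qquad\theta=4\cdot10^{-6}.$$

After $N$ cycles, the conditional expectation of $W$ is therefore at most $0.64+\theta^NW_0$. Stationarity gives, for every $K>0$,

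$$\mathbb E\min\{W_0,K\}\le\mathbb E\min\{0.64+\theta^NW_0,K\}.$$

Letting $N\to\infty$ and then $K\to\infty$, we get $\mathbb EW_0\le0.64$. Hence $Z\le2.1$. □

The next lemma is the key estimate. A long step may greatly amplify the component at $\lambda$, or it may reduce it. Averaged over the preceding random factor, these effects leave a profit of order at least $1/\kappa$.

**Lemma 4.2** *On the event $v_0\ge2$,*

$$\mathbb E\Big[\log\Big|1-\frac{\bar\gamma\lambda}{m_1}\Big|\ \Big|\ \mu_0\Big]\le-\frac1{3\kappa v_0}. \tag{4.4}$$

*Proof* Fix $\mu_0$, with atom $w\ge\frac45$, and let $\mathbb E_0$ denote the conditional expectation. Put $\xi=\bar\gamma\lambda\in(\lambda,\frac15]$ and $a_i=\int s^i\,d\mu_0\in[\frac45,1]$. The random step $\alpha$ is uniform on $[0,\tau]$, where $\tau=2/a_1\in[2,\frac52]$. By (3.1), $1-\xi/m_1=Q_\xi(\alpha)/Q_0(\alpha)$, where

$$Q_\xi(\alpha)=\int(s-\xi)(1-\alpha s)^2\,d\mu_0=(a_1-\xi)-2(a_2-\xi a_1)\alpha+(a_3-\xi a_2)\alpha^2.$$

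First, we locate the roots of $Q_\xi$. Since $\xi>\lambda$, we have $Q_\xi(1)<0$. Define $\Delta>0$ by

$$\Delta^2=\frac{\xi}{(1-\xi)v_0^2}\le\frac{5\xi}{16}\le\frac1{16}.$$

Then $Q_\xi(1\pm\Delta)\ge w(1-\xi)\Delta^2-\xi(1-w)=0$. So $Q_\xi$ has two real roots $y_\pm$ with $|y_\pm-1|\le\Delta$.

The roots of $Q_0$ are $y_0\pm i\eta$, where

$$y_0=\frac{a_2}{a_3}\in\Big[1,\frac54\Big],\qquad\eta=\frac{\sqrt H}{a_3},\qquad H=a_1a_3-a_2^2=\frac12\iint ss'(s-s')^2\,d\mu_0\,d\mu_0.$$

We have $H\le a_3(a_1-a_2)\le a_3\lambda(1-w)\le a_3/50$. The double integral gives $H\ge0.81\,w(1-w)\kappa^{-2}$. Since $\sqrt{w(1-w)}=w/v_0$, it follows that

$$\frac{0.72}{\kappa v_0}\le\eta\le\frac16,\qquad 0\le2y_0-y_+-y_-=\frac{2\xi H}{a_3(a_3-\xi a_2)}\le\frac\xi{15}. \tag{4.5}$$

Next, put $V(y)=\mathbb E_0\log|\alpha-y|$. On $(0,\tau)$,

$$V'(y)=\frac1\tau\log\frac y{\tau-y},\qquad V''(y)=\frac1{y(\tau-y)}.$$

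Thus $V$ is convex there, $|V'(1)|\le\frac14$, and $V''\le\frac{16}{15}$ on $[\frac34,\frac54]$. Expand $V(y_\pm)$ about $1$, and bound $V(y_0)$ from below by the tangent at $1$. By (4.5),

$$V(y_+)+V(y_-)-2V(y_0)\le\frac\xi{60}+\frac{16}{15}\Delta^2\le\xi. \tag{4.6}$$

Finally, factor the two quadratics:

$$\mathbb E_0\log\frac{|Q_\xi|}{Q_0}=\log(1-\xi y_0)+V(y_+)+V(y_-)-2V(y_0)-\mathbb E_0\log\Big(1+\frac{\eta^2}{(\alpha-y_0)^2}\Big).$$

The first term is at most $-\xi$ and absorbs (4.6). The interval $|\alpha-y_0|\le\eta$ lies in $[0,\tau]$, so the last expectation is at least $2\eta(\log2)/\tau\ge\eta/2$. Now (4.5) gives (4.4). □

**Theorem 4.1** *There is $c_0>0$, depending only on $p$, such that every invariant law $\pi$ on $\mathcal P$ satisfies*

$$\int\bar\ell\,d\pi\le-c_0/\kappa. \tag{4.7}$$

*Proof* It suffices to treat an ergodic $\pi$, for which the integral is $r$. We will take $c_0\le\frac12$, so we may assume $r>-\frac12$. In particular, $S\ne\{1\}$.

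Let $\gamma\in(0,2]$ and $\xi=\gamma\lambda\le\frac15$. Since $1\le1/m\le1+v^{-2}$, we have $|1-\xi/m|\le\max\{1-\xi,\xi/v^2\}$. Using $\log y\le(3/e)y^{1/3}$, we obtain

$$\log\Big|1-\frac{\gamma\lambda}m\Big|\le-\gamma\lambda+\log^+\frac{5\lambda}{2v^2}\le-\gamma\lambda+\frac32\lambda^{1/3}W\,1_{\{v<2\}}. \tag{4.8}$$

Apply (4.8) to the factors $j=0$ and $j=2,\dots,p-1$ of $R(\lambda)$. Since $v_0$ and $v_p$ have the same law, (4.2) bounds their total contribution to $U(\lambda)$ by

$$-\lambda-1.9(p-2)\lambda+\frac{3Z\lambda}{2(1-\lambda^{2/3})}\le-12\lambda.$$

For the factor $j=1$ on the event $v_0<2$, (4.8) and Lemma 4.1 give the bound $\frac32\cdot\frac{13}4\lambda^{1/3}\lambda^6Z\le\lambda$. On the event $v_0\ge2$ we use Lemma 4.2. Since $\lambda\in S$, Lemma 3.1 yields

$$r\le U(\lambda)\le-\frac1{3\kappa}\,\mathbb E[v_0^{-1};v_0\ge2]. \tag{4.9}$$

It remains to bound this expectation from below. Every state satisfies

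$$\log(2/m-1)\le\log(1+2W^3)\le3W,$$

and (3.3) gives $\psi(1/m)\le\log(2/m-1)-1$. By the second inequality in (4.1),

$$-\frac12<r=U(1)\le-1+3\sum_{j=1}^p\mathbb EW_j\le-1+CZ,\qquad C=3\sum_{j=0}^{p-1}0.9^{-2j/3}.$$

Hence $Z\ge1/(2C)$. Lemma 4.1 also gives $Z\le\frac{13}4\big(\mathbb E[W_0;v_0\ge2]+\lambda^6Z\big)$, so $\mathbb E[W_0;v_0\ge2]\ge Z/4$. By Jensen's inequality,

$$\mathbb E[v_0^{-1};v_0\ge2]\ge(8C)^{-3/2}.$$

Thus (4.9) proves (4.7) with $c_0=\frac13(8C)^{-3/2}$. □

## 5 Convergence rate of the PC methods

We now return to arbitrary starting points and finite prediction step sizes. Put $c=c_0/(8p)$. For $p=10$ this is an absolute constant, which we have not tried to optimize. If the method stops, its sequence is continued as a constant, and $\log0=-\infty$.

**Theorem 5.1** *For every $\kappa\ge1$ there are $t_0$ and $B$, depending only on $\kappa$, $p$ and $\bar\gamma$, with the following property. Let $\Omega=R^n$, and let $M$ be positive semidefinite with nonzero singular values in $[\sigma,\kappa\sigma]$. Run (2.1) with the rule (1.4) and deterministic step sizes $\beta_k\in[B/\sigma,\infty]$. If $u^0\notin\Omega^*$ and $u^*$ is the solution nearest to $u^0$, then*

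$$\mathbb E\log\frac{\|u^t-u^*\|}{\|u^0-u^*\|}\le-\frac{ct}\kappa,\qquad\forall t\ge t_0, \tag{5.1}$$

*and almost surely*

$$\limsup_{t\to\infty}\frac1t\log\|u^t-u^*\|\le-\frac c\kappa. \tag{5.2}$$

*Assertion (5.2) also holds for every deterministic sequence $\beta_k\to\infty$.*

*Proof* Let $L_N$ be the sum of $\ell$ over the first $N$ cycles. For all sufficiently large $N$,

$$\sup_{\mu\in\mathcal P}\mathbb E[L_N\mid\mu^{(0)}=\mu]\le-\frac{3c_0N}{4\kappa}. \tag{5.3}$$

Otherwise, choose initial states violating this bound for infinitely many $N$, and average the laws of $\mu^{(0)},\dots,\mu^{(N-1)}$. A limit point is invariant. Since $\bar\ell$ is continuous, it contradicts Theorem 4.1.

Fix such an $N$ with $\log\kappa\le c_0N/(4\kappa)$, and put $t_0=pN$. Let $y^k$ be the iterates of $\mathcal T_{\infty,\gamma_k}$ from a unit vector $y^0\in\mathcal R$. Since $\log\|y^{t_0}\|\le L_N+\log\kappa$, (5.3) gives

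$$\mathbb E\log\|y^{t_0}\|\le-\frac{c_0N}{2\kappa}.$$

By (2.4), $\|y^{t_0}\|\ge\Gamma:=\prod_{k<t_0}|1-\gamma_k|$, and $\log\Gamma$ is integrable. Choose $\delta>0$ with $\mathbb E\log(1+\delta/\Gamma)\le c_0N/(4\kappa)$. Then

$$\mathbb E\log(\|y^{t_0}\|+\delta)\le-\frac{c_0N}{4\kappa}=-\frac{2ct_0}\kappa. \tag{5.4}$$

Let $x^k$ be generated from $x^0=y^0$ with the same factors $\gamma_k$ and the given $\beta_k$. Since $\|x^k\|\le1$, (2.5) gives $\|x^{t_0}-y^{t_0}\|\le\delta$ if we set

$$B=2t_0(1+2\kappa^2)^{t_0}/\delta.$$

The iteration is positively homogeneous, so the comparison can be repeated in each block of $t_0$ steps. The logarithm of the error ratio over the $i$-th block is thus at most a variable $Y_i\in[\log\delta,\log(1+\delta)]$. By (5.4), its conditional expectation given the past is at most $-2ct_0/\kappa$.

Since the error is nonincreasing and $\lfloor t/t_0\rfloor\ge t/(2t_0)$ for $t\ge t_0$, (5.1) follows. The strong law for bounded martingale differences gives (5.2). If $\beta_k\to\infty$, apply the result from a cycle after which $\beta_k\ge B/\sigma$. □

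For instance, $\beta_k=k+1$ gives (5.2) without any knowledge of $M$. The case $\beta=\infty$ also contains Cauchy's method.

**Corollary 5.1** *Let $f$ be a quadratic function with positive definite Hessian $A$ of condition number $K$, and with minimizer $y^*$. Run steepest descent with the exact line search step multiplied by the factors (1.4). Then almost surely*

$$\limsup_{t\to\infty}\frac1t\log\|y^t-y^*\|\le-\frac c{\sqrt K}.$$

*Proof* In the variable $x=A^{1/2}(y-y^*)$, the iteration is $\mathcal T_{\infty,\gamma_k}$ with $M=A^{1/2}$. □

We next allow sign constraints. This covers the optimality conditions of linear and convex quadratic programs. A solution $u$ is *strictly complementary* if $u_i+F_i(u)>0$ for all $i\in\mathcal I$.

**Theorem 5.2** *For every positive semidefinite $M$ there is $\beta_0(M)$, depending also on $p$ and $\bar\gamma$, with the following property. Run (2.1) from $u^0\in\Omega$ with the rule (1.4) and a finite constant $\beta\ge\beta_0(M)$. Almost surely, $u^k$ converges to a solution $u^\infty$. Put $\mathcal B=\{i\mid F_i(u^\infty)=0\}$. Almost surely on the event that $u^\infty$ is strictly complementary, either the method stops, or*

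$$\limsup_{t\to\infty}\frac1t\log\|u^t-u^\infty\|\le-\frac c{\kappa(M_{\mathcal{BB}})}. \tag{5.5}$$

*Proof* Choose $\beta_0(M)$ so that Theorem 5.1 applies to every nonzero principal submatrix of $M$. Suppose that the method does not stop.

By (2.2), the sequences $u^k$ and $g^k$ are bounded. Almost surely $\gamma_k\in[\frac12,\frac32]$ infinitely often, and $e^k\to0$ along these indices. So some cluster point $u^\infty$ is a solution. By (2.2), the whole sequence converges to it. Consequently $\tilde u^k\to u^\infty$ and $g^k\to\beta F(u^\infty)$.

Let $u^\infty$ be strictly complementary, and let $\mathcal N$ be the complement of $\mathcal B$. For large $k$, neither projection is active on $\mathcal B$, while $g_i^k>0$ and $\tilde u_i^k=0$ on $\mathcal N$. A zero coordinate in $\mathcal N$ then remains zero. Hence the set $\{i\in\mathcal N\mid u_i^k>0\}$ is eventually a fixed set $J$.

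Suppose $J\ne\emptyset$. All products $e_i^kF_i(u^k)$ are nonnegative, so

$$\beta(e^k)^TF(u^k)\ge(1+o(1))(g_J^k)^Tu_J^k,\qquad\|\bar g^k\|^2=(1+o(1))\|g_J^k\|^2.$$

Since $u_J^{k+1}$ is positive, the projection in (2.1) is inactive on $J$. Therefore

$$0<(g_J^k)^Tu_J^{k+1}\le(1-\gamma_k+o(1))(g_J^k)^Tu_J^k.$$

This is impossible when $\gamma_k=\bar\gamma$ and $k$ is large. Thus $J=\emptyset$.

From some cycle on, $u_{\mathcal B}^k$ therefore follows the unconstrained method for $M_{\mathcal{BB}}u_{\mathcal B}+q_{\mathcal B}=0$. Since the method does not stop, $M_{\mathcal{BB}}\ne0$.

To deal with the randomness of this cycle, consider every index set whose equation is solvable and has a nonzero matrix, and every multiple $k_0$ of $p$. Start the corresponding unconstrained method from the restriction of $u^{k_0}$, using the factors $\gamma_k$, $k\ge k_0$. Almost surely, (5.2) holds for all these countably many sequences. The tail of $u^k_{\mathcal B}$ is one of them, which proves (5.5). □

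## 6 Comparison with the extragradient method

In this section $\Omega=R^n$ and $q=0$. The matrix $M$ is block diagonal with blocks

$$\sqrt{s_i}\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad s_i\in[\kappa^{-2},1].$$

Thus $u^*=0$, and (2.1) is the method (1.3). Both it and the EG method evaluate $F$ twice per iteration.

### 6.1 The extragradient method with arbitrary step sizes

**Theorem 6.1** *For every $\kappa>1$ and $t\ge1$ there are such a matrix of order $2t+2$ and a unit vector $u^0$ for which the EG method satisfies*

$$\|u^t\|\ge\exp\Big(-\frac{3t}{2\kappa^{3/2}}\Big)$$

*for every choice of $\beta_0,\dots,\beta_{t-1}>0$.*

*Proof* An EG step multiplies the squared norm of the $i$-th block by $\exp f(\beta_k^2s_i)$, where

$$f(y)=\log(1-y+y^2)=\log(1+y^3)-\log(1+y).$$

For $0<a<b$, the integral of $y^{-1-a}\log(1+y^b)$ over $(0,\infty)$ is $\pi/(a\sin(\pi a/b))$. Taking $a=\frac34$ and $b=3,1$, we get

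$$\int_0^\infty f(y)y^{-7/4}\,dy=0.$$

Let $Y$ have density $\frac34y^{-7/4}$ on $[1,\infty)$. Since $f$ is negative on $(0,1)$ and positive on $(1,\infty)$, it follows that $\mathbb Ef(bY)\ge0$ for every $b>0$. Moreover,

$$\tfrac34\max\{1,y^2\}\le e^{f(y)}\le\max\{1,y^2\}.$$

Hence $\mathbb E[f(bY)-f(b)]\le2\,\mathbb E\log Y+\log\frac43<3$.

Let $\nu$ be the law of $\min\{1,\kappa^{-2}Y\}$. The event $\kappa^{-2}Y>1$ has probability $\kappa^{-3/2}$, and conditionally on it $\kappa^{-2}Y$ has the law of $Y$. Therefore

$$\int f(bs)\,d\nu(s)=\mathbb Ef(b\kappa^{-2}Y)-\kappa^{-3/2}\,\mathbb E[f(bY)-f(b)]\ge-3\kappa^{-3/2}.$$

Take the $s_i$ and the squared block norms of $u^0$ to be the nodes and weights of the $(t+1)$-point Gauss quadrature for $\nu$. It is exact for polynomials of degree $2t$. By Jensen's inequality,

$$\|u^t\|^2=\int\prod_{k<t}(1-\beta_k^2s+\beta_k^4s^2)\,d\nu(s)\ge\exp(-3t\kappa^{-3/2}).\qquad\square$$

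The instance does not depend on the step sizes. So the bound covers every line search and every adaptive or random rule.

### 6.2 The PC methods with conventional parameters

Neither the long prediction step nor the variation of $\gamma_k$ can be dropped from Theorem 5.1.

**Theorem 6.2** *Let $\kappa>2$, and let $M$ have two blocks, with $s_1=\kappa^{-2}$ and $s_2=1$.*

*(i) There is a unit vector $u^0$ such that $\|u^t\|^2\ge(1-\kappa^{-2})^t$ for the EG and PC methods whenever all $\beta_k\le1$, whatever the factors $\gamma_k$.*

*(ii) For any constant $\beta>0$ and $\gamma\in(0,2]$, there is a unit vector $u^0$ such that the PC method satisfies $\|u^t\|^2\ge(1-4\kappa^{-2})^t$.*

*Proof* Put $b_i=\beta^2s_i$. The update $u-a\beta F(\tilde u)$ multiplies the squared norm of block $i$ by

$$\phi_i(a)=1-2ab_i+a^2b_i(1+b_i).$$

Its minimum is $1/(1+b_i)\ge1-b_i$. Starting in the first block proves (i).

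For (ii), put $a^*=2/(1+b_1+b_2)$. Then

$$\phi_2(a^*)=\phi_1(a^*)\ge1-2a^*b_1\ge1-4\kappa^{-2}.$$

The value $a=\gamma\varrho_k$ depends only on the ratio of the two block norms, and it ranges over $[\gamma/(1+b_2),\gamma/(1+b_1)]$. There are three cases.

- If this interval contains $a^*$, start with $a=a^*$. The ratio then never changes.
- If it lies to the left of $a^*$, start in the first block. Then $\phi_1(a)\ge1-2a^*b_1$.
- If it lies to the right of $a^*$, start in the second block. Then $a\ge a^*\ge1/(1+b_2)$, so $\phi_2(a)\ge\phi_2(a^*)$. □

## 7 Conclusions

With a long prediction step and one random relaxation in ten, the PC methods attain the optimal order $1/\kappa$ of the asymptotic linear rate on unconstrained skew-symmetric problems. No choice of step sizes gives the extragradient method this order in the worst case. The advantage of the 'optimal' step length is therefore not limited to a constant factor. The same rate holds for He's form of the method on monotone linear equations and, with the condition number of the limiting face, at strictly complementary limits of linear complementarity problems.

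We have not obtained explicit bounds for $t_0$ and $B$. The analysis also does not cover nonlinear operators, the step length (1.3) in the presence of constraints, or the rule of [13] in which every factor is random.
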